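# Consistent bilateral assignment: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

An assignment rule picks a nonnegative matrix with prescribed row and column sums. Moulin (2017) proved that a symmetric, continuous, consistent and strictly monotonic rule meeting one of two boundary conditions minimizes $\sum_{i,a}W(y_{ia})$ for some smooth and strictly convex $W$, and he identified the functions $W$ matching each boundary condition. We give a short, self-contained proof of both directions of his theorem. It shows in addition that symmetry, consistency and his strict monotonicity axiom alone characterize the entire family of such rules.

## 1 The problem and the punchline

A manager must fill a table whose margins are given: agent $i$ is owed a total of $x_i$ units, and $r_a$ units of resource $a$ are to be handed out. One way to proceed is to fix a strictly convex function $W$ and minimize the sum of its values over the entries. Such a *welfarist* rule is *consistent*: asked to refill any block of the table, given the margins of that block, it changes nothing. Moulin's theorem ([9]) is a converse. Consistency forces a rule to be welfarist when it is combined with symmetry, continuity, strict monotonicity and one of two boundary conditions.

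The proof in [9], the only one we know of, turns the assignment rule into a rationing rule and parametrizes the latter by Young's theorem ([12]). It then defines a product of parameters, and makes it additive by the associativity theorem ([1]). The maps involved can be undefined at large arguments or multivalued at zero. The boundary conditions serve to control this, in two separate cases.

Our punchline is that the derivative $W'$ can be read directly from $2\times2$ matrices with positive entries. Take any such matrix, with rows $(p,q)$ and $(p',q')$, and ask in which direction the rule would correct it. The answer compares the two rows. Consistency for three rows makes this comparison transitive. Consistency for three columns says that comparisons can be added end to end. Repeated bisection then yields a function $u$ such that we are comparing $u(q)-u(p)$ with $u(q')-u(p')$, and $W$ is a primitive of $u$. Zero entries need no separate treatment here, because the direction of the correction locates the rule's choice even when that choice is on the boundary.

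No representation theorem is invoked, and neither continuity nor a boundary condition is used to construct $W$. We also shorten the proof that welfarist rules meet the axioms. The key remark there is that the row and the column through a largest entry of an optimal matrix contain no zero.

Sections 3 to 5 present the model, the rules and the axioms. The theorem is stated in Section 6 and discussed in Section 7. The main proofs are in Section 8.

## 2 Related literature

The model, the axioms, and statements *i)* and *ii)* of the Theorem are Moulin's. Our Lemmas 1, 2 and 3 are, up to formulation, his Lemmas 4, 1 and 3. We prove them again, avoiding his induction on the number of zero entries and his inductive construction of chains of rows and columns. The two counterexamples in the proof of Lemma 3 are adapted from his.

Studying a consistent rule through pairwise comparisons is a familiar method in apportionment ([4]) and in rationing ([3], [12]). Closest to our Step 2 are Dagan and Volij ([6]), who relate the existence of a consistent extension of a two-person rationing rule to the quasi-transitivity of the comparisons it induces. We use this idea twice, for agents and for resources. Young ([13]) obtains equal utility differences from consistency and a composition axiom in a model of taxation. Csiszár ([5]) derives minimization rules from axioms on selection under general linear constraints, a richer domain than ours.

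Representing an ordering of pairs by utility differences is a classical problem: see Alt ([2]), Krantz et al. ([8], Chapter 4), Shapley ([10]), Wakker ([11]) and Hosoya ([7]). The bisection in our Steps 4 and 5 belongs to that literature, and we claim no novelty for it. We write it out so that no part of the work is left to a citation.

## 3 Assignment problems and rules

A *problem* $P=(N,A,x,r)$ consists of finite sets $N$ of agents and $A$ of resources, drawn from two infinite pools, and *margins* $x\in\mathbb R^N_+$, $r\in\mathbb R^A_+$ with a common total $s$. The set $\Phi(P)$ of *feasible* assignments consists of the matrices $y\in\mathbb R_+^{N\times A}$ with row sums $x$ and column sums $r$. A matrix or a vector is *positive* if all its entries are.

**Definition 1** *An assignment rule $F$ selects some $F(P)\in\Phi(P)$ in every problem $P$, and is symmetric: permuting the coordinates of $x$ (resp. $r$) permutes the rows (resp. columns) of $F(P)$ in the same way.*

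In [9] a rule must also be continuous in $(x,r)$. We do not assume this.

A matrix is *$F$-fair*, or just *fair*, if $F$ selects it in the problem defined by its own margins.

- **Consistency (CSY):** all submatrices of a fair matrix are fair.

Under CSY null rows and columns can be added or deleted without affecting fairness. It follows that fairness does not depend on the names of rows and columns: to pass from $N\times A$ to $N'\times A'$, pad the matrix with zeros to $(N\cup N')\times(A\cup A')$ and use symmetry.

## 4 Welfarist assignment rules

Let $W$ be a function on $]0,\infty[$ with a continuous and strictly increasing derivative. The values $W(0)$, $W'(0)$ and $W'(\infty)$ are defined as limits, and may be infinite.

**Definition 2** *The $W$-welfarist rule is*
$$F^W(P)=\arg\min_{y\in\Phi(P)}\ \sum_{i,a}W(y_{ia}). \tag{1}$$

Rows and columns with a null margin are left out of the sum, which only matters if $W(0)=+\infty$. With positive margins, the matrix with entries $x_ir_a/s$ is feasible and has a finite objective. So the minimizer exists by compactness, and is unique by strict convexity.

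**Lemma 1** *For any $P$ and $y\in\Phi(P)$ the following statements are equivalent:*

*i) $y=F^W(P)$;*

*ii) for all $i,j,a,b$:*
$$y_{ia},\,y_{jb}>0\ \Longrightarrow\ W'(y_{ia})+W'(y_{jb})\le W'(y_{ib})+W'(y_{ja}). \tag{2}$$

*If the margins are positive, these statements imply that $y$ has a positive row, and are equivalent to:*

*iii) there are real numbers $\alpha_i,\beta_a$ such that, for all $i,a$,*
$$W'(y_{ia})\ge\alpha_i+\beta_a,\quad\text{with equality if } y_{ia}>0. \tag{3}$$

The proof is in Subsection 8.1.

**Lemma 2** *Every welfarist rule is symmetric, consistent and continuous.*

**Proof** Property (2) is preserved when we permute rows or columns, pass to a submatrix, or take a limit of matrices. The first two facts give symmetry and CSY. By the third the locally bounded map $F^W$ has a closed graph, so it is continuous. ∎

## 5 Monotonicity and boundary properties

Call $r'$ an *$a$-shift* of $r$ if the two vectors have the same total, $r'_a>r_a$, and $r'_b\le r_b$ for $b\ne a$. An *$i$-shift* of $x$ is defined in the same way. Let $y$ be the matrix selected before a shift and $y'$ the one selected after it.

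- **Monotonicity\* (MON\*):** after an $a$-shift of $r$, we have $y'_{ia}>y_{ia}$ for each $i$ such that $0<y_{ia}<x_i$. After an $i$-shift of $x$, we have $y'_{ia}>y_{ia}$ for each $a$ such that $0<y_{ia}<r_a$.

Feasibility confines $y_{ia}$ between $LB_{ia}=\max\{x_i-\sum_{b\ne a}r_b,\,0\}$ and $UB_{ia}=\min\{x_i,r_a\}$. The two boundary conditions on the selected matrices are:

- **Positive Entries (PE):** $y_{ia}>0$ whenever $x_i>0$ and $r_a>0$.
- **Bounded Entries (BE):** fix $N,A,i,a$. Along any sequence of problems in which $LB_{ia}\to\infty$ while $UB_{jb}$ stays bounded for all $(j,b)\neq(i,a)$, we have $y_{ia}-LB_{ia}\to0$.

**Lemma 3** *The rule $F^W$ satisfies*

*i) MON\*, for every $W$;*

*ii) PE, exactly when $W'(0)=-\infty$;*

*iii) BE, exactly when $W'(\infty)=+\infty$.*

The proof is in Subsection 8.2.

## 6 Characterizing welfarist rules

**Theorem** *A symmetric assignment rule $F$, not assumed continuous, meets CSY and MON\* if and only if it is welfarist. In particular:*

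*i) $F$ meets CSY, MON\* and PE if and only if $F=F^W$ for some $W$ with $W'(0)=-\infty$;*

*ii) $F$ meets CSY, MON\* and BE if and only if $F=F^W$ for some $W$ with $W'(\infty)=+\infty$.*

Statements *i)* and *ii)*, for continuous rules, form the theorem of [9].

Given Lemmas 2 and 3, it only remains to show that CSY and MON\* make a rule welfarist. We do so in Subsection 8.3. Steps 1 to 3 define an ordering of pairs of positive numbers and derive its properties from the axioms. Steps 4 and 5 represent it by the differences of a function $u$. Step 6 checks that $F=F^W$ when $W'=u$.

## 7 Concluding comments

### 7.1 The role of the axioms

Remark 3 in [9] leaves undecided whether more rules appear when Continuity is dropped. The Theorem shows that none do, as long as symmetry, CSY and MON\* are kept.

The axioms PE and BE only restrict the limits of $W'$. The first statement of the Theorem also covers rules that violate both, such as the one defined by $W(z)=\sqrt{1+z^2}$.

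### 7.2 Weak monotonicity

Our proof uses the strict inequalities in MON\*. The maxmin rule of [9] shows that weak inequalities would not suffice. We do not describe here the larger family of symmetric, consistent and weakly monotonic rules.

## 8 Appendix: proofs

In the first two subsections we write $u=W'$.

### 8.1 Lemma 1

Null rows and columns affect neither *i)* nor *ii)*, so we assume positive margins.

**Statement *i)* ⟹ *ii)*.** If $i=j$ or $a=b$, then (2) is trivial. Otherwise subtract a small $\varepsilon>0$ from $y_{ia},y_{jb}$ and add it to $y_{ib},y_{ja}$. This is feasible, so the right derivative of the objective at $\varepsilon=0$ is nonnegative, which is (2).

**Statement *ii)* ⟹ *iii)*.** Let $y_{kc}$ be a largest entry of $y$. Suppose $y_{kb}=0$, and choose $j$ with $y_{jb}>0$. Then $u(y_{kc})+u(y_{jb})>u(y_{jc})+u(y_{kb})$, contradicting (2). So row $k$ is positive, and likewise column $c$. Set
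$$\alpha_i=u(y_{ic}),\qquad \beta_a=u(y_{ka})-u(y_{kc}).$$
Applying (2) to the positive entries $y_{ic},y_{ka}$ gives $u(y_{ia})\ge\alpha_i+\beta_a$. If $y_{ia}>0$, applying it to $y_{ia},y_{kc}$ gives the opposite inequality.

**Statement *iii)* ⟹ *i)*.** For any feasible $y'$, convexity and (3) give
$$W(y'_{ia})-W(y_{ia})\ \ge\ u(y_{ia})(y'_{ia}-y_{ia})\ \ge\ (\alpha_i+\beta_a)(y'_{ia}-y_{ia}).$$
(If $y_{ia}=0$, then $u(0)$ is finite by (3), and so is $W(0)$.) The right-hand sides sum to zero, because $y$ and $y'$ have the same margins. ∎

### 8.2 Lemma 3

**Statement *i)*.** Rows and columns play the same role in (1), so it is enough to treat an $a$-shift from $r$ to $r'$ and an agent $i$ with $0<y_{ia}<x_i$. Null rows and columns of $y$ are then null in $y'$, and we delete them.

Take multipliers $\alpha,\beta$ for $y$ and $\alpha',\beta'$ for $y'$ as in (3), with $\beta'_b=-\infty$ if $r'_b=0$. Put
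$$d_b=\beta'_b-\beta_b,\qquad \Delta_{jb}=(\alpha'_j-\alpha_j)+d_b.$$
By (3), *the change $y'_{jb}-y_{jb}$ has the sign of $\Delta_{jb}$, unless $y_{jb}=y'_{jb}=0$.*

It follows that no entry falls in a column $b$ where $d$ is maximal. Indeed, if entry $jb$ fell we would have $\Delta_{jc}\le\Delta_{jb}<0$ for all $c$, and the sum of row $j$ would fall.

Suppose that $d$ is maximal at some $b\ne a$. As $r'_b\le r_b$, column $b$ is then unchanged. In a positive row $k$ of $y$ this gives $\Delta_{kc}\le\Delta_{kb}=0$ for all $c$. No entry of row $k$ rises, so none changes, so $\Delta_{kc}=0$ for all $c$. Thus $d$ is constant, and no entry of the whole matrix falls. This is absurd, since some column sum falls.

Hence $d_a>d_b$ for all $b\ne a$. If $y'_{ia}\le y_{ia}$, we get $\Delta_{ib}<\Delta_{ia}\le0$ for all $b\ne a$. Then no entry of row $i$ rises, and one of them falls because $y_{ib}>0$ for some $b\neq a$. But $x_i$ is fixed, so $y'_{ia}>y_{ia}$.

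**Statement *ii)*.** If $u(0)=-\infty$, then (3) gives PE. If $u(0)$ is finite, choose $z>0$ with $2u(z)\le u(1)+u(0)$. The matrix $\begin{bmatrix}1&z\\ z&0\end{bmatrix}$ meets (2), so PE fails.

**Statement *iii)*.** Assume $u(\infty)=+\infty$ and take a sequence as in BE. Then $y_{ia}\to\infty$, and all other entries stay below some $M$. For $j\ne i$ and $b\ne a$, property (2) says that either $y_{jb}=0$ or $u(y_{jb})\le 2u(M)-u(y_{ia})$. This bound tends to $-\infty$, so $y_{jb}\to0$. Once $LB_{ia}>0$ we have $y_{ia}-LB_{ia}=\sum_{j\ne i,\,b\ne a}y_{jb}$, and BE follows.

If $u(\infty)$ is finite, choose $z>1$ with $2u(z)\ge u(\infty)+u(1)$. For each integer $n>z$ there is $w_n\in\,]1,z[$ such that $u(n)+u(w_n)=2u(z)$. The matrices $\begin{bmatrix}n&z\\ z&w_n\end{bmatrix}$ meet (2), and their margins meet the premises of BE. The upper left entry exceeds its lower bound by $w_n>1$, so BE fails. ∎

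### 8.3 Theorem

Fix a symmetric rule $F$ meeting CSY and MON\*.

**Step 1** *We define a comparison of pairs.*

For a positive matrix $\begin{bmatrix}p&q\\ p'&q'\end{bmatrix}$, the fair matrix with the same margins is
$$\begin{bmatrix}p+e&q-e\\ p'-e&q'+e\end{bmatrix}$$
for a unique real number $e$, which we call the *excess*. Write
$$(p,q)\succsim(p',q')\iff e\ge0.$$
By symmetry, exchanging the two rows or the two columns turns $e$ into $-e$. So $\succsim$ is complete, its strict part $\succ$ means $e>0$, and indifference $\sim$ means $e=0$. Moreover
$$(p,q)\sim(p',q')\ \Longrightarrow\ (q,p)\sim(q',p'). \tag{4}$$

Fix row sums $x_1,x_2>0$, with total $s$. For $0\le t\le s$, let $f_i(t)$ be the second entry of row $i$ in the fair $2\times2$ matrix with column sums $(s-t,t)$. The excess of a positive matrix with these row sums is
$$e=q-f_1(t)=f_2(t)-q',\qquad\text{where } t=q+q'. \tag{5}$$
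Applying MON\* to shifts toward either column gives, for all $t,t'$:
$$0<f_i(t)<x_i\ \Longrightarrow\ f_i(t')-f_i(t)\text{ has the sign of }t'-t. \tag{6}$$
Symmetry gives $f_i(s/2)=x_i/2$, so $f_i(t)-x_i/2$ has the sign of $t-s/2$. This has two consequences.

First, *$f_i$ is weakly increasing*. If $t<t'$ and $f_i(t)>f_i(t')$, then (6) forces $f_i(t)=x_i$ and $f_i(t')=0$. Hence $t>s/2>t'$, a contradiction.

Second, when $p'=q'=z$ the excess (5) is $f_2(t)-x_2/2$, and $t-s/2=(q-p)/2$. Therefore
$$(p,p)\sim(z,z),\qquad\text{and}\qquad (p,q)\succ(z,z)\ \text{ if } q>p. \tag{7}$$

**Step 2** *The relation $\succsim$ is transitive, and comparisons can be concatenated:*
$$(p,q)\succsim(p',q')\ \text{ and }\ (q,z)\succsim(q',z')\ \Longrightarrow\ (p,z)\succsim(p',z'), \tag{8}$$
*with a strict conclusion if either premise is strict.*

If transitivity fails, there are pairs $R_i=(p_i,q_i)$ with $R_1\precsim R_2\precsim R_3\precsim R_1$ and at least one strict comparison. By CSY the $3\times2$ matrix with these rows is not fair. Let $(q^*_1,q^*_2,q^*_3)$ be the second column of the fair matrix with the same margins. The numbers $q_i-q_i^*$ sum to zero and do not all vanish. After a cyclic relabeling we can therefore assume
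$$q_1>q_1^*,\qquad q_2\le q_2^*.$$
Take the functions $f_1,f_2$ for the sums of $R_1,R_2$, and set $t=q_1+q_2$, $t^*=q_1^*+q_2^*$. By CSY, $f_i(t^*)=q_i^*$ for $i=1,2$. By (5), $R_1\precsim R_2$ means both $f_1(t)\ge q_1$ and $f_2(t)\le q_2$.

The first inequality gives $f_1(t)>f_1(t^*)$, so $t>t^*$. The second then gives
$$q_2\le f_2(t^*)\le f_2(t)\le q_2.$$
So $f_2$ takes the value $q_2\in\,]0,x_2[$ twice, contradicting (6).

The axioms and the definition of the excess treat rows and columns alike. So the same argument shows that the excess defines a complete and transitive comparison of *columns*, the left column being weakly above the right one when $e\geq0$. For the three columns of $\begin{bmatrix}p&q&z\\ p'&q'&z'\end{bmatrix}$ this is exactly (8), strict version included.

**Step 3** *In the ordering $\succsim$ the pair $(p,q)$ rises strictly with $q$ and falls strictly with $p$. The relation $\succ$ is open in $]0,\infty[^4$, hence $\succsim$ and $\sim$ are closed there.*

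Both monotonicity claims follow from (7) and (8). If $z>q$, concatenating $(p,q)\sim(p,q)$ and $(q,z)\succ(q,q)$ gives $(p,z)\succ(p,q)$. If $z<p$, concatenating $(z,p)\succ(p,p)$ and $(p,q)\sim(p,q)$ gives $(z,q)\succ(p,q)$.

Now let $(p,q)\succ(p',q')$, with excess $e$, and take $0<\varepsilon<e$. Then
$$(p+\varepsilon,q-\varepsilon)\succ(p'-\varepsilon,q'+\varepsilon),$$
because these rows form a positive matrix with the same margins and with excess $e-\varepsilon$. By the monotonicity just proved, the strict comparison holds at every positive quadruple within $\varepsilon$ of $(p,q,p',q')$ in each coordinate.

**Step 4** *On any interval $I=[L,M]$, $0<L<M$, there is a continuous and strictly increasing function $u$ such that*
$$(p,q)\succsim(p',q')\iff u(q)-u(p)\ge u(q')-u(p'). \tag{9}$$

Every pair with $p<q$ has a *midpoint*: some $m\in\,]p,q[$ such that $(p,m)\sim(m,q)$. Indeed, by (7) this comparison is $\prec$ at $m=p$ and $\succ$ at $m=q$. Both conditions are open, and $[p,q]$ is connected.

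If $(p,q)\sim(p',q')$, with midpoints $m$ and $m'$, then all four halves are indifferent. Otherwise, say, $(p,m)\succ(p',m')$. Then $(m,q)\succ(m',q')$ too, and (8) gives $(p,q)\succ(p',q')$.

Define a strictly increasing function $g$ on the dyadic numbers of $[0,1]$ by repeated bisection: $g(0)=L$, $g(1)=M$, and $g\big(\frac{2k+1}{2^{n+1}}\big)$ is a midpoint of the pair $\big(g(\frac{k}{2^n}),g(\frac{k+1}{2^n})\big)$. Call these $2^n$ pairs the *cells* of level $n$. By induction, all cells of a given level are indifferent.

The values of $g$ are dense in $I$. If not, some interval $[p,q]$ with $p<q$ lies in one cell at every level. By Step 3, $(p,q)$ is then $\precsim$ that cell, hence $\precsim$ the shortest cell of the same level. The shortest cell has length at most $2^{-n}(M-L)$, so along a subsequence it converges to some $(z,z)$ with $z\in I$. Closedness gives $(p,q)\precsim(z,z)$, contradicting (7).

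Thus $g$ extends to an increasing homeomorphism from $[0,1]$ onto $I$. Whenever the four arguments lie in $[0,1]$, we have
$$\big(g(\lambda),g(\lambda+h)\big)\sim\big(g(\mu),g(\mu+h)\big).$$
For $h=0$ this is (7). For dyadic $\lambda,\mu$ and dyadic $h>0$, it follows by concatenating equally many cells of one level. It extends to real $\lambda,\mu$ and $h>0$ by closedness, and to $h<0$ by (4).

Set $u=g^{-1}$. Any pair $(p,q)$ in $I^2$ is now indifferent to
$$\Big(g\big(\tfrac{1-h}2\big),\,g\big(\tfrac{1+h}2\big)\Big),\qquad\text{where } h=u(q)-u(p).$$
By Step 3 the latter pair rises strictly with $h$. This proves (9).

**Step 5** *One continuous and strictly increasing function $u$ satisfies (9) on all of $]0,\infty[$.*

Let $v$ be any continuous function satisfying (9) on $I$. Its value at the midpoint of a cell is the average of its values at the two ends. So $v\circ g$ is affine on the dyadic numbers, hence on $[0,1]$, and $v$ is determined by its values at two points.

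For each $n\ge2$, apply Step 4 to $[1/n,n]$ and rescale so that $u(1)=0$ and $u(2)=1$. The resulting functions agree on their common domains, and together they define $u$.

**Step 6** *We have $F=F^W$, where $W(z)=\int_1^z u$.*

Take first a $2\times2$ problem $P$. If a margin is null, only one matrix is feasible. Otherwise $\Phi(P)$ is a segment, parametrized by the upper right entry $q$, and its interior points are positive matrices. Let $q^*$ be the parameter of $F(P)$. At an interior point, the derivative of the objective (1) with respect to $q$ is
$$\big(u(q)-u(p)\big)-\big(u(q')-u(p')\big).$$
By (9) it has the sign of the excess, which is $q-q^*$. So the objective decreases to the left of $q^*$ and increases to its right. Its minimum is at $q^*$, whether or not $q^*$ is an endpoint, and $F(P)=F^W(P)$.

Finally let $P$ be arbitrary and $y=F(P)$. By CSY each $2\times2$ submatrix of $y$ is $F$-fair, hence $F^W$-fair, so it meets (2) by Lemma 1. Therefore $y$ meets (2), and Lemma 1 gives $y=F^W(P)$. ∎
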